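# Minimum Variance Portfolios with Mixed Factor Structures: What One Covariance Matrix Can Deliver

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimated covariance matrix is typically used to build many portfolios, under constraints that are unknown when it is computed. We ask how well one matrix can serve all of them in the model of Dai, Uematsu and Matsuda (2022), which mixes observable factors with sparsity-induced weak latent factors. With $N$ assets, $T\ll N$ Gaussian observations and latent factors loading on $s\ge\sqrt T$ assets, we determine the minimax portfolio regret up to constants, at every level of conditioning of the estimator. Among well-conditioned estimators, the hardest factors have the intermediate size $s\asymp N/\sqrt T$, and the regret can vanish for all $s$ if and only if $N=o(T^{3/2})$. A deliberately ill-conditioned estimator extends this range to $N=o(T^2)$, which is optimal. Between these limits, consistent estimation of the precision matrix can be incompatible with efficient portfolios. We also show that accurate estimation of sparse loadings can itself make the global minimum variance portfolio inefficient.

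**Keywords:** Sparsity-induced weak factor model, Minimum variance portfolio, Minimax rate, Positive definiteness, Thresholding.

## 1 Introduction

Portfolio choice is a principal use of large covariance matrices. When the number of assets $N$ exceeds the sample size $T$, the usual estimators rely on a factor structure, as does the POET of Fan et al. (2013). Dai et al. (2022) propose the extended POET (ePOET), which combines observable factors with the sparsity-induced weak factors of Uematsu and Yamagata (2023). They support it with two kinds of evidence. The first is accuracy of the loadings and of the covariance and precision matrices. The second is low out-of-sample risk of the minimum variance portfolio (MVP).

The first property need not imply the second. Thresholding removes noise from the loadings, but its biases add up in a portfolio's factor exposure. Without thresholding, the accumulated noise makes the factor hedge too small. This raises a question: *can one covariance estimator exploit sparse loadings and still give a nearly optimal portfolio for each linear constraint that a user may bring?*

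Earlier work mostly takes the constraint as given. Ding et al. (2021) estimate the global MVP under strong factors. Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) identify the hedging bias of principal components and correct it for a specified constraint vector, with strong factors and fixed $T$. Chang et al. (2026) observe that inverting POET may be inefficient. They attain the oracle global MVP risk for factors of strength $s$, not necessarily sparse, provided $\sqrt s\gg 1+N/T$. Judging one covariance matrix across many constraint vectors goes back to Engle and Colacito (2006). We know of no minimax theory for that criterion in factor models.

We answer the question for the *regret*, defined as one minus the ratio of optimal to realized variance. The table gives the minimax rates, to be capped at one, when $T\ll N\ll T^2$ and the latent factors load on $s$ assets. Observable factors add $N/T^2$.

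| Number of loaded assets | Well-conditioned estimators | All positive definite estimators |
|---|---|---|
| $\sqrt T\le s\le\sqrt N$ | $(s/T)\log N$ | $(s/T)\log(e\sqrt N/s)$ |
| $\sqrt N\le s\le N/\sqrt T$ | $(s/T)\log\{eN/(s\sqrt T)\}$ | $\sqrt N/T$ |
| $N/\sqrt T\le s\le N^{3/2}/T$ | $N^2/(T^2s)$ | $\sqrt N/T$ |
| $N^{3/2}/T\le s\le N$ | $N^2/(T^2s)$ | $N^2/(T^2s)$ |

Factors of intermediate strength are thus harder than both weaker and stronger ones. In the application of Dai et al. (2022), with $N=395$ and $T=126$, the critical scale $N/\sqrt T$ is about 35 stocks, the size of an industry.

Two further results explain the table. Any estimator of the ePOET form that substantially improves on unpenalized loadings pays for the improvement in portfolio risk. On the other hand, a nonsymmetric matrix in place of $\hat\Sigma^{-1}$ has vanishing regret at every polynomial factor strength. The rates above are therefore the cost of reporting a valid covariance matrix.

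Our lower bound is related to the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023). Its additional step uses positive definiteness to turn variance back into a hedging bias. Logarithms of the same shape occur in sparse functional estimation (Collier et al., 2017).

### 1.1 Notations and organization

The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$. For a vector $w$, put $|w|_\Sigma=(w'\Sigma w)^{1/2}$. Minimum and maximum are written $\wedge$ and $\vee$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $N$, $T$, $s$ or the conditioning level $\kappa$, unless $\kappa$ is said to be fixed.

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

## 2 Model

We observe $(y_t,x_t)$, $t=1,\dots,T$, where
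$$y_t=Ax_t+u_t,\qquad u_t=Bf_t+e_t .$$
Here $y_t\in\mathbb R^N$, $x_t$ holds $r\ge0$ observable factors, and $f_t$ holds $K\ge1$ latent factors with identity covariance. At most $s$ rows of $B$ are nonzero. The covariance and precision matrices are
$$\Sigma=A\Sigma_xA'+BB'+\Sigma_e,\qquad \Omega=\Sigma^{-1}.$$

### 2.1 Portfolio regret

An investor minimizes $w'\Sigma w$ subject to $w'\mu=1$. The vector $\mu$ may be a return forecast or a budget constraint, and $\mu=1_N$ gives the global MVP. The optimal variance is $1/(\mu'\Omega\mu)$. The regret of the feasible portfolio proportional to $w$ is
$$\ell(w;\mu)=1-\frac{(w'\mu)^2}{(w'\Sigma w)(\mu'\Omega\mu)}\in[0,1].$$
Given a positive definite estimate $\hat\Sigma$, the investor takes $w=\hat\Sigma^{-1}\mu$.

For $1\le\kappa\le\infty$, let $\mathcal E_\kappa$ be the class of symmetric positive definite estimators satisfying
$$N^{-1}\operatorname{tr}\hat\Sigma\le\kappa\,\lambda_{\min}(\hat\Sigma).\tag{2.1}$$
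We call an estimator *well-conditioned* if $\kappa$ is bounded. This permits diverging factor eigenvalues, and the true $\Sigma$ has the property under the assumptions below.

## 3 Estimation Methodology

The estimator has two tuning parameters: an integer threshold $\eta\ge0$ and a level of ill-conditioning $h\ge0$. Split the sample into parts $0,1,2,3$ of length $T_0=\lfloor T/4\rfloor$. Let $C_1,C_2,C_3$ be sufficiently large constants, and put
$$\lambda=C_1\sqrt{(\log N)/T},\qquad\sigma^2=C_3/T.$$

**Step 1.** On part 0, regress $y_t$ on $x_t$ and form the residual covariance $\hat\Sigma_u$, with divisor $T_0-r$. Let $\hat{\mathcal S}$ index the rows having more than $m$ entries above $\lambda$ in absolute value, where $m$ bounds the row sparsity of $\Sigma_e$. Set the other rows and columns to zero, and let $\sqrt s\,W$ hold the $K$ leading orthonormal eigenvectors of the result. Obtain $S$ by hard thresholding
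$$\hat\Sigma_u-\hat\Sigma_uW(W'\hat\Sigma_uW)^{-1}W'\hat\Sigma_u\tag{3.1}$$
at level $C_2(\lambda+1/s)$.

**Step 2.** On each part $k=1,2,3$, regress $y_t$ on $g_t=(x_t',y_t'W)'$. Denote the coefficient matrix by $\tilde\Gamma^{(k)}=(\tilde\Gamma_A^{(k)},\tilde\Gamma_B^{(k)})$.

**Step 3.** Let $\Phi_j$ be $\tilde\Gamma_B^{(1)}$ soft-thresholded entrywise at $j\sigma$, and put $R_j=(\Phi_j-\Phi_{j+1})/\sigma$. Let $n_j=Ne^{-j^2/2}$, and let $J$ be the least integer $j\ge\eta$ with $n_j\le s$. Define
$$P=\sum_{j=\eta}^{J-1}\varpi_jS^{-1}R_jR_j'S^{-1},\qquad \varpi_j=\frac{h(j-\eta+1)^4}{n_\eta},\qquad M=S^{-1}+P.$$

**Step 4.** Report
$$\hat\Sigma=\hat\Gamma\hat\Gamma'+M^{-1},\qquad \hat\Gamma=\Big(\tilde\Gamma_A^{(3)},\ M^{-1}\{S^{-1}\Phi_\eta+P\tilde\Gamma_B^{(2)}\}\Big).\tag{3.2}$$
If an inverse does not exist or $S$ is not positive definite, report $I_N$.

The reduction to regression in Steps 1 and 2 follows ideas of Cai et al. (2013) and Fan and Liao (2022). With $h=0$, (3.2) is a factor estimator with thresholded loadings. With $h>0$, it *understates* the idiosyncratic variance in the directions where the estimation noise of the loadings lies. This reduces the effect of that noise on the hedge without introducing further thresholding bias. The estimator is designed for its inverse and does not attempt to fit the factor variances.

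### 3.1 Choice of the tuning parameters

Define
$$v_1=\frac{N^2}{Ts^2},\qquad v_2=\frac{\sqrt N}{s},\qquad v=v(s,\kappa)=\frac{v_1}{\kappa^2}\vee(v_1\wedge v_2).$$
We take
$$\eta=\Big\lceil2\sqrt{\log(1\vee v)}\Big\rceil,\qquad h^2=1\{v_1>v_2\}\,e^{-3\eta^2/4}\,v_1/v.\tag{3.3}$$
To guarantee (2.1), we apply (3.3) with $\kappa/\kappa_0$ in place of $\kappa$, for a large constant $\kappa_0$, and report $I_N$ whenever (2.1) fails.

## 4 Theoretical Properties

Fix $r$, $K$, an integer $m\ge1$, $\zeta\in(0,1)$ and $c_0\ge3(r+K)^{3/2}$.

**Assumption 4.1** *The vectors $(x_t,f_t,e_t)$ are i.i.d. centered Gaussian with three independent blocks, and $T\asymp N^\zeta$.*

**Assumption 4.2** *The parameter belongs to the class $\Theta(s)$ defined by the following conditions.*

*(a) $\|A\|_{\max}\vee\|B\|_{\max}\le c_0$, and $B$ has at most $s$ nonzero rows.*

*(b) The smallest singular value of $(N^{-1/2}A,\ s^{-1/2}B)$ is at least $1/c_0$.*

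*(c) The eigenvalues of $\Sigma_x$ and $\Sigma_e$ lie in $[1/c_0,c_0]$, and each row of $\Sigma_e$ has at most $m$ nonzero entries.*

The latent factors thus have a common strength, as in all simulation designs of Dai et al. (2022). As in that paper, individual nonzero loadings may be small.

We consider constraint vectors in
$$\mathcal M(\Sigma)=\{\mu\ne0:\mu'\Omega\mu\ge\|\mu\|^2/c_0^2\}.$$
This excludes vectors almost spanned by the loadings, for which factor risk cannot be diversified. The *maximal regret* of an estimator is
$$\sup_{\Theta(s)}\ \sup_{\mu\in\mathcal M(\Sigma)}E\,\ell(\hat\Sigma^{-1}\mu;\mu),$$
and $\mathcal R_\kappa(s)$ denotes its infimum over $\mathcal E_\kappa$. The supremum is outside the expectation, so $\mu$ cannot be chosen to exploit the sample. Put
$$\psi_\kappa(s)=1\wedge\frac sT\log\{1+v(s,\kappa)\}.$$
All statements hold for large $N$ and $s_0\le s\le N$, where $s_0$ is a sufficiently large constant.

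### 4.1 Case 1: Latent factors only

**Theorem 4.1** *Suppose that Assumptions 4.1–4.2 hold with $r=0$, and let $\kappa_0\le\kappa\le\infty$. For $s\ge\sqrt T$,*
$$\mathcal R_\kappa(s)\asymp\psi_\kappa(s),$$
*and the estimator of Section 3 attains this rate. For $s<\sqrt T$, the lower bound still holds, and the upper bound holds with $1/s$ added.*

For fixed $\kappa$, the rate is
$$1\wedge\frac sT\log\Big(1+\frac{N^2}{Ts^2}\Big).$$
Its maximum over $s$ is of order $1\wedge N/T^{3/2}$, reached at $s\asymp N/\sqrt T$. For $\kappa=\infty$, the maximum is of order $1\wedge\sqrt N/T$.

### 4.2 Case 2: Observable and latent factors

**Theorem 4.2** *If $r\ge1$, the assertions of Theorem 4.1 hold with $\psi_\kappa(s)$ replaced by $\psi_\kappa(s)+(1\wedge N/T^2)$.*

Both lower bounds remain valid if $f_t$ is observed and $\Sigma_e=I_N$ is known. The difficulty therefore does not come from extracting the factors. Substituting a power of $N$ for $s$ gives the following phase diagram in either case.

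**Corollary 4.1** *Let $\zeta>1/2$ and $s=\lfloor N^\alpha\rfloor$ with $0<\alpha\le1$.*

*(a) $\mathcal R_\infty(s)\to0$ for every $\alpha$.*

*(b) For fixed $\kappa\ge\kappa_0$, $\mathcal R_\kappa(s)$ is bounded away from zero if $\zeta\le\alpha\le2-2\zeta$, and tends to zero otherwise.*

*(c) If $\zeta\le\alpha\le2-2\zeta$ and $\kappa\ge\kappa_0$, then $\mathcal R_\kappa(s)\to0$ if and only if $\kappa T\sqrt s/N\to\infty$.*

Suppose that $\|\hat\Sigma-\Sigma\|_{\max}$ and $\|\hat\Sigma^{-1}-\Omega\|$ tend to zero in probability, uniformly over $\Theta(s)$. Then (2.1) holds with fixed $\kappa$ and probability tending to one. By (b), *no estimator with these two consistency properties has vanishing maximal regret when $\zeta\le\alpha\le2-2\zeta$*.

The endpoint $\alpha=2-2\zeta$ is the boundary of the strength condition in Chang et al. (2026). For $s\ge T$, sparsity cannot relax that condition if one well-conditioned matrix must serve all constraints.

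### 4.3 The cost of accurate loadings

Unpenalized regression estimates the loadings with squared error of order $N/T$. The next result applies to estimators that beat this by a power of $N$. Call an estimator *sign-equivariant* if replacing $y_t$ by $Gy_t$, for a diagonal sign matrix $G$, replaces $\hat\Sigma$ by $G\hat\Sigma G$.

**Theorem 4.3** *Suppose that Assumptions 4.1–4.2 hold. Fix $\gamma>0$ and $c_1\ge1$, and let $\sqrt T\le s\le N^{1-\gamma}$. Consider*
$$\hat\Sigma=\hat A\hat\Sigma_x\hat A'+\hat B\hat B'+\hat\Sigma_e,$$
*where $\hat A$ and $\hat B$ have $r$ and $K$ columns and $\hat\Sigma_x\succeq0$. Assume that at each parameter, with probability at least $0.99$, the eigenvalues of $\hat\Sigma_e$ lie in $[1/c_1,c_1]$ and*
$$\min_{O'O=I_K}\|\hat BO-B\|_{\rm F}^2\le N^{1-\gamma}/T.$$

*(a) The maximal regret is $\gtrsim1\wedge(s\log N)/T$.*

*(b) If $\hat\Sigma$ is sign-equivariant, some parameter in $\Theta(s)$ with $1_N\in\mathcal M(\Sigma)$ satisfies*
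$$E\,\ell(\hat\Sigma^{-1}1_N;1_N)\gtrsim1\wedge\frac{s^2\log N}{NT}.$$

The proof uses the accuracy hypothesis only at parameters with $\Sigma_e=I_N$ and with loadings on disjoint supports, the columns of $B$ having separated norms.

The ePOET is sign-equivariant, provided ties in its optimization are resolved symmetrically. For $s=N^\alpha$ with $(1+\zeta)/2\le\alpha<1\wedge2\zeta$, Lemma A.17(b) and Theorem 4.5 of Dai et al. (2022) state that $\|\hat B-B\|_{\rm F}^2\lesssim(s\log N)/T$ and that $\hat\Sigma_e$ is consistent. Granting these bounds, the worst-case regret of its global MVP does not vanish. At $(\alpha,\zeta)=(0.9,0.75)$, for example, this happens even though (3.2) with $\eta=h=0$, which leaves the loadings unpenalized, has vanishing maximal regret (Lemma A.6).

### 4.4 Dropping positive definiteness

Let $\bar\Gamma=(\tilde\Gamma_A^{(1)},\Phi_\eta)$ with $\eta=\lceil\sqrt{2\log N}\rceil$, and define
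$$\hat Q=S^{-1}-S^{-1}\bar\Gamma\big(\tilde\Gamma^{(2)\prime}S^{-1}\bar\Gamma\big)^{-1}\tilde\Gamma^{(2)\prime}S^{-1}.$$
This rule trades along the thresholded loadings but measures exposure with the unbiased ones. It resembles the use of independent beta estimates as instruments by Jegadeesh et al. (2019).

**Theorem 4.4** *Under Assumptions 4.1–4.2,*
$$\sup_{\Theta(s)}\ \sup_{\mu\in\mathcal M(\Sigma)}E\,\ell(\hat Q\mu;\mu)\lesssim\frac{\log N}{T}+\frac1s .$$

With sparse loadings, the oracle risk is therefore attainable whenever $s\to\infty$, without the condition $\sqrt s\gg N/T$. The matrix $\hat Q$ does not depend on $\mu$, but it is not the inverse of a covariance matrix.

## 5 Conclusion

In the mixed factor model, a single covariance matrix has an unavoidable portfolio regret, which peaks at intermediate factor strength. Ill-conditioning reduces it by an amount that we have determined up to constants. Accuracy of the loadings or of the precision matrix can work against portfolio efficiency.

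Our upper bounds assume independent Gaussian observations, known $K$ and $s$, and a common strength of the latent factors. Below $s=\sqrt T$, they match the lower bounds only up to the additive term $1/s$. We have not studied finite-sample performance.

## References

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Z. Ma, and Y. Wu (2013). Sparse PCA: Optimal rates and adaptive estimation. *Annals of Statistics 41*, 3074–3110.

Chang, J., Y. Ding, Z. Shi, and B. Zhang (2026). Zero variance portfolio. arXiv:2602.19462.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics 45*, 923–958.

Dai, R., Y. Uematsu, and Y. Matsuda (2022). Estimation of large covariance matrices with mixed factor structures. DSSR Discussion Paper 130, Tohoku University.

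Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics 51*, 1510–1533.

Ding, Y., Y. Li, and X. Zheng (2021). High dimensional minimum variance portfolio estimation under statistical factor models. *Journal of Econometrics 222*, 502–515.

Engle, R. and R. Colacito (2006). Testing and valuing dynamic correlations for asset allocation. *Journal of Business & Economic Statistics 24*, 238–253.

Fan, J. and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association 117*, 909–924.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B 75*, 603–680.

Goldberg, L. R., A. Papanicolaou, and A. Shkolnik (2022). The dispersion bias. *SIAM Journal on Financial Mathematics 13*, 521–550.

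Gurdogan, H. and A. Shkolnik (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Jegadeesh, N., J. Noh, K. Pukthuanthong, R. Roll, and J. Wang (2019). Empirical tests of asset pricing models with individual assets: Resolving the errors-in-variables bias in risk premium estimation. *Journal of Financial Economics 133*, 273–298.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics 23*, 824–835.

Uematsu, Y. and T. Yamagata (2023). Estimation of sparsity-induced weak factor models. *Journal of Business & Economic Statistics 41*, 213–227.

## A Proofs of the Main Results and Lemmas

The regret $\ell(w;\mu)$ is the squared sine of the angle between $w$ and $\Omega\mu$ in the inner product defined by $\Sigma$. Hence, for unit $\mu\in\mathcal M(\Sigma)$,
$$\ell(w;\mu)\le1\wedge c_0^2|w-\Omega\mu|_\Sigma^2.\tag{A.1}$$

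### A.1 Lower bounds

**The prior.** Take $\Sigma_x=I_r$ and $\Sigma_e=I_N$. Reserve disjoint sets $\mathcal I_0,\mathcal I_1$ of $n=\lfloor N/4\rfloor$ assets each. Among the other assets, give all columns of $A$ and $B$ disjoint supports, of sizes $\lfloor N/(2r+2K)\rfloor$ and $\lfloor s/(2r+2K)\rfloor$ respectively. In either matrix, let the nonzero entries of column $k$ equal $1/k$.

Now replace the first column $b_0$ of $B$ by $b=b_0+\theta$, where $\theta=\tau\xi$. The entries $\xi_i$, $i\in\mathcal I_1$, are independent Bernoulli$(\pi)$ variables, and the other entries are zero. For a constant $\pi_0\le1/2$ and a number $a>0$ with $1\le a^2\le\log N$, set
$$\pi=\pi_0s/N,\qquad\tau=a/\sqrt T,\qquad\rho^2=n\pi\tau^2,\qquad\omega=2\pi e^{2a^2}.$$

By Chebyshev's inequality, the event $\mathcal G_0=\{\rho^2/2\le\|\theta\|^2\le2\rho^2\}$ has probability at least $0.99$ for $s\ge s_0(\pi_0)$. On this event the parameter lies in $\Theta(s)$ and $\|b\|^2\le s$. Disjointness of the supports gives
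$$\Sigma\succeq I+bb',\qquad\Omega b=\frac{b}{1+\|b\|^2},\qquad\Omega\theta=\theta-\frac{\|\theta\|^2}{1+\|b\|^2}\,b.\tag{A.2}$$
On $\mathcal G_0$ we have $b_0'b=\|b_0\|^2\asymp s$ and $\|\theta\|^2=o(s)$, so
$$b_0'\Omega\theta\le-\rho^2/4,\qquad b_0'\Omega b_0\le1+2\rho^2.\tag{A.3}$$

Independently, draw a uniformly random pair $p_1,p_2$ of distinct coordinate vectors from $\mathcal I_0$. Let $\mathcal D$ consist of this pair, the data and all latent factors. Put $\bar\theta=E(\theta\mid\mathcal D)$.

**Lemma A.1** *$E\|\bar\theta\|^2\le\omega\rho^2$.*

*Proof.* Let $f\in\mathbb R^T$ be the path of the first latent factor. Given $f$, the pairs consisting of $\xi_i$ and the $i$th series, $i\in\mathcal I_1$, are independent of each other and of the rest of $\mathcal D$. That series has law $N(\tau\xi_if,I_T)$.

Let $L_i$ be its likelihood ratio for $\xi_i=1$ against $\xi_i=0$. The posterior mean of $\xi_i$ is $\pi L_i/(1-\pi+\pi L_i)$. Given $f$, the second moment of this posterior mean is
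$$\pi^2E_{\xi_i=0}\frac{L_i^2}{1-\pi+\pi L_i}\le2\pi^2e^{\tau^2\|f\|^2}.$$
Also $Ee^{\tau^2\|f\|^2}=(1-2a^2/T)^{-T/2}\le e^{2a^2}$. Summing over $i$ and multiplying by $\tau^2$ proves the claim. □

The next lemma removes the scale invariance of the regret.

**Lemma A.2** *Let $\nu$ be a unit vector vanishing on $\mathcal I_0$, and put $Q=\hat\Sigma^{-1}/(p_1'\hat\Sigma^{-1}p_1)$. The five vectors*
$$p_1,\quad p_2,\quad p_1+p_2,\quad p_2+\nu,\quad p_1+p_2+\nu$$
*belong to $\mathcal M(\Sigma)$. If the regret at each is at most $\delta^2\le16^{-2}$, then $|(Q-\Omega)\nu|_\Sigma\le C\delta$ for an absolute constant $C$.*

*Proof.* Each of these vectors satisfies $1\le\mu'\Omega\mu\le\|\mu\|^2\le3$. The angle interpretation gives
$$Q\mu=c_\mu(\Omega\mu+z_\mu),\qquad c_\mu=\frac{\mu'Q\mu}{\mu'\Omega\mu}>0,\qquad|z_\mu|_\Sigma\le2\delta,$$
with $c_{p_1}=1$.

Take $p\in\{p_2,p_2+\nu\}$. The vectors $\Omega p_1$ and $\Omega p$ are $\Sigma$-orthogonal and have $\Sigma$-length at least one. The identity $Q(p_1+p)=Qp_1+Qp$ therefore implies
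$$|c_{p_1+p}-1|\vee|c_{p_1+p}-c_p|\le2\delta(1+c_p+c_{p_1+p}).$$
Thus $d=|c_p-1|\vee|c_{p_1+p}-1|$ satisfies $d\le4\delta(3+2d)$, and so $d\le24\delta$. It follows that $|(Q-\Omega)p|_\Sigma\lesssim\delta$ for both choices of $p$. Subtracting gives the result. □

*Proof.* [Lower bounds in Theorems 4.1 and 4.2] Choose
$$a^2=1+\frac{1-\zeta}{8}\log(1+v).$$
Since $v\le(N/s)^2$, we have $e^{2a^2}\le2e^2(N/s)^{(1-\zeta)/2}$. Therefore
$$\omega\le4e^2\pi_0,\qquad\omega/\rho^2\to0.\tag{A.4}$$

Take $\hat\Sigma\in\mathcal E_\kappa$ and any $\delta>0$ such that $\delta^2$ exceeds $1000$ times its maximal regret. We show that $\delta^2\gtrsim\psi_\kappa(s)$. For fixed $\pi_0$ we have $1\wedge\rho^2\gtrsim\psi_\kappa(s)$. We may thus assume $\delta\le c_2(1\wedge\rho)$ for a small absolute constant $c_2$.

Apply Lemma A.2 with $\nu=\theta/\|\theta\|$ and with $\nu=b/\|b\|$. This involves seven constraint vectors, each determined by the parameter and $(p_1,p_2)$. Let $\mathcal G$ be the event that $\mathcal G_0$ holds and all seven regrets are at most $\delta^2$. Markov's inequality gives $\Pr(\mathcal G)\ge0.98$.

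Three further applications of Markov's inequality show that, with probability at least $0.94$,
$$\Pr(\mathcal G\mid\mathcal D)\ge\tfrac12,\qquad\|\bar\theta\|^2\le100\,\omega\rho^2,\qquad p_1'\hat\Sigma p_1\le100\operatorname{tr}(\hat\Sigma)/n.$$
Fix such a value of $\mathcal D$. Then $Q$ is fixed, and $\|Q\|\le p_1'\hat\Sigma p_1/\lambda_{\min}(\hat\Sigma)\le500\kappa$.

On $\mathcal G$, we have $|(Q-\Omega)\theta|_\Sigma\lesssim\delta\rho$ and $|(Q-\Omega)b|_\Sigma\lesssim\delta\sqrt s$. By (A.2), $|z|_\Sigma\ge\|z\|\vee|b'z|$ for every $z$. Using $b_0=b-\theta$ and (A.3), we obtain on $\mathcal G$
$$b_0'Q\theta\le-\rho^2/4+C\delta\rho(1+\rho)\le-\rho^2/8,\tag{A.5}$$
$$b_0'Qb_0=b_0'\Omega b_0+b'(Q-\Omega)b-(2b-\theta)'(Q-\Omega)\theta\lesssim1+\rho^2+\delta\sqrt s.\tag{A.6}$$

Let $\vartheta=E(\theta\mid\mathcal D,\mathcal G)$. Since $\theta\ge0$, we have $0\le\vartheta\le2\bar\theta$ coordinatewise. Because $\vartheta'b\ge0$, (A.2) gives $\vartheta'Q\theta\le\vartheta'\theta+C\delta\rho\|\vartheta\|$ on $\mathcal G$. Averaging this inequality given $(\mathcal D,\mathcal G)$, and also using the bound on $\|Q\|$, yields
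$$\vartheta'Q\vartheta\lesssim\rho^2\min\{\kappa\omega,\ \omega+\delta\sqrt\omega\}.\tag{A.7}$$

Averaging (A.5) gives $b_0'Q\vartheta\le-\rho^2/8$. Positive definiteness gives $(b_0'Q\vartheta)^2\le(b_0'Qb_0)(\vartheta'Q\vartheta)$. With (A.6) and (A.7), this shows
$$\rho^2\le C(1+\rho^2+\delta\sqrt s)\min\{\kappa\omega,\ \omega+\delta\sqrt\omega\},$$
where $C$ does not depend on $\pi_0$.

By (A.4) and $\delta\le1\wedge\rho$, we can fix $\pi_0$ so small that $C(1+\rho^2)(\omega+\delta\sqrt\omega)\le\rho^2/2$ for large $N$. Absorbing this term and solving for $\delta$ gives
$$\delta^2\gtrsim\frac{\rho^4}{\kappa^2s\omega^2}\vee\Big(\frac{\rho^4}{s\omega^2}\wedge\frac{\rho^2}{\sqrt{s\omega}}\Big)\gtrsim\frac sT\,ve^{-4a^2}\gtrsim\frac sT\,\frac{v}{\sqrt{1+v}}\ge\frac sT\log(1+v).$$

If $r\ge1$, repeat the argument with the first column of $A$ perturbed instead, and with $N$ replacing $s$ as the size of the perturbed factor. This gives the additional lower bound $\psi_\kappa(N)\asymp1\wedge N/T^2$. □

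*Proof.* [Theorem 4.3] We may decrease $\gamma$ so that $\gamma\le1-\zeta$. Use the prior with $\pi_0=1/2$ and $a^2=(\gamma/4)\log N$. With $d=N^{1-\gamma}/T\gtrsim1$, we have
$$\rho^2\asymp(s\log N)/T,\qquad(1+d+\rho^2)\,\omega=o(\rho^2).$$

Let $Q=\hat\Sigma^{-1}$, and work on the intersection of $\mathcal G_0$ and the event in the hypothesis. There $\|Q\|\le c_1$ and $\hat B'Q\hat B\preceq I_K$. The vector $b_0$ is within $\sqrt d+\sqrt2\rho$ of the first column of $\hat BO$. Consequently,
$$\|Qb_0\|^2\le c_1b_0'Qb_0\lesssim1+d+\rho^2.$$

For any $\mathcal D$-measurable $\nu$ with $\|\nu\|\le1$, Lemma A.1 gives
$$E|\nu'\theta|\le E\sum_i|\nu_i|\bar\theta_i\le\sqrt\omega\,\rho.$$
Apply this to $Qb_0/\|Qb_0\|$, taken as zero if undefined, and to an orthonormal basis of the column space of $(\hat A,\hat B)$. Let $\Pi$ project onto that space. With overall probability at least $0.97$, we get $|b_0'Q\theta|=o(\rho^2)$ and $\|\Pi\theta\|=o(\rho)$.

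For $z=(I-\Pi)\theta$, the Cauchy–Schwarz inequality gives
$$\theta'Q\theta\ge(\theta'z)^2/(z'\hat\Sigma z)\ge\|z\|^2/c_1\gtrsim\rho^2.$$
Hence
$$b'Q\theta\gtrsim\rho^2.\tag{A.8}$$

For $\mu\in\mathcal M(\Sigma)$, write $Q\mu=c_\mu\Omega\mu+z$ with $c_\mu=\mu'Q\mu/\mu'\Omega\mu\lesssim1$. The regret equals $|z|_\Sigma^2/(|z|_\Sigma^2+c_\mu^2\mu'\Omega\mu)$. Since $|z|_\Sigma\ge|b'z|$,
$$\ell(Q\mu;\mu)\gtrsim1\wedge\frac{(|b'Q\mu|-C|b'\Omega\mu|)_+^2}{\|\mu\|^2}.\tag{A.9}$$

For (a), use $\mu=p_1\pm\theta/\|\theta\|$. By (A.8), one of these has $|b'Q\mu|\gtrsim\rho$, whereas $|b'\Omega\mu|\lesssim\rho/s$. By (A.9), the two regrets sum to $\gtrsim1\wedge\rho^2$. Taking expectations proves (a).

For (b), use the sign vectors $1_N$ and $1_N-2\xi$. Both lie in $\mathcal M(\Sigma)$, because $\mu'\Omega\mu\ge n$. By (A.8), one has $|b'Q\mu|\gtrsim\rho^2/\tau\asymp s\tau\to\infty$, whereas $|b'\Omega\mu|\lesssim1$. Taking expectations in (A.9), we find a parameter and a sign vector $\mu$ with expected regret $\gtrsim1\wedge s^2\tau^2/N$. The transformation $G=\operatorname{diag}(\mu)$ preserves $\Theta(s)$ and maps $\mu$ to $1_N$, so equivariance completes the proof. □

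### A.2 Upper bounds

**Lemma A.3** *With probability $1-O(1/N)$, the matrix $W$ vanishes outside the nonzero rows of $B$, the singular values of $H=B'W$ are $\asymp1$, and*
$$\|W\|_{\max}\lesssim1/s,\qquad\|S-\Sigma_e\|\lesssim\lambda+1/s.$$

*Proof.* The matrix $(T_0-r)\hat\Sigma_u$ is Wishart with scale $\Sigma_u=BB'+\Sigma_e$, whose diagonal is bounded. Bernstein's inequality and a union bound give $\|\hat\Sigma_u-\Sigma_u\|_{\max}\le\lambda$ with the stated probability. Work on this event, and write $B_i\in\mathbb R^K$ for row $i$ of $B$.

If $B_i=0$, then $i\notin\hat{\mathcal S}$. Conversely, if $i\notin\hat{\mathcal S}$, then $|B_i'B_j|\le2\lambda$ for all but $2m$ indices $j$. Hence
$$s\|B_i\|^2/c_0^2\le\|BB_i\|^2\le4\lambda^2s+2mKc_0^2\|B_i\|^2,$$
which gives $\|B_i\|\lesssim\lambda$ for $s\ge s_0$. Let $B_*$ be $B$ with its rows outside $\hat{\mathcal S}$ set to zero. Its singular values are therefore $\asymp\sqrt s$.

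The matrix diagonalized in Step 1 is within $s\lambda+c_0$ of $B_*B_*'$ in spectral norm. Thus its $K$ leading eigenvalues are $\asymp s$, and $H'H=W'B_*B_*'W$ has eigenvalues $\asymp1$. Its rows have norm $O(\sqrt s)$, so the eigenvector equation gives $\|W\|_{\max}\lesssim1/s$.

The columns of $W$ consequently have bounded $\ell_1$ norm. Entrywise,
$$\hat\Sigma_uW=BH+O(\lambda+1/s),\qquad W'\hat\Sigma_uW=H'H+O(\lambda+1/s).$$
Since $H(H'H)^{-1}H'=I_K$, the matrix (3.1) equals $\Sigma_e+O(\lambda+1/s)$ entrywise. Thresholding removes every entry at which $\Sigma_e$ vanishes. At most $m$ errors remain in each row, and the row-sum bound on the spectral norm finishes the proof. □

Condition on part 0 and on this event. The eigenvalues of $S$ are then $\asymp1$. Let $\Gamma=(\Gamma_A,\Gamma_B)$ be the population coefficient in the regression of $y_t$ on $g_t$, and let $\Psi$ be the residual covariance. Thus $\Sigma=\Gamma\Sigma_g\Gamma'+\Psi$. For a unit vector $\mu$, put
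$$\Lambda=\operatorname{diag}(\sqrt NI_r,\sqrt sI_K),\qquad\beta=(\Gamma'S^{-1}\Gamma)^{-1}\Gamma'S^{-1}\mu,$$
$$\mu_0=\mu-\Gamma\beta,\qquad w_0=S^{-1}\mu_0.$$
Note that $\Gamma'w_0=0$.

**Lemma A.4** *The singular values of $\Sigma_g$ and $\Gamma\Lambda^{-1}$ are $\asymp1$, $\|\Psi\|\lesssim1$, and $\Gamma_B$ has at most $ms$ nonzero rows. Moreover, $\|\Lambda\beta\|\lesssim1$, and for every $w$,*
$$|w-\Omega\mu|_\Sigma\lesssim\|w-w_0\|+\|\Gamma'w\|+\lambda+s^{-1/2}.\tag{A.10}$$

*Proof.* We have $W'y_t=W'Ax_t+W'u_t$, with $\|W'A\|\lesssim1$ and $W'\Sigma_uW=H'H+O(1/s)$. This proves the claim about $\Sigma_g$. Next,
$$\Gamma_B=\Sigma_uW(W'\Sigma_uW)^{-1}=BH_1+H_2,\qquad\Gamma_A=A-\Gamma_BW'A.$$
Here $H_1=H(W'\Sigma_uW)^{-1}$ has singular values $\asymp1$, and $H_2=\Sigma_eW(W'\Sigma_uW)^{-1}$ has norm $O(s^{-1/2})$. The row sparsity of $\Gamma_B$ follows from that of $\Sigma_e$ and the support of $W$.

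By Assumption 4.2(b), $(A,\Gamma_B)\Lambda^{-1}$ has singular values $\asymp1$. The matrix $\Gamma\Lambda^{-1}$ is its product with a bounded unit triangular matrix, so it has the same property. It follows that $\|\Lambda\beta\|+\|w_0\|\lesssim1$.

Optimality of least squares bounds $\Psi$ by the covariance of
$$\{I-B(W'B)^{-1}W'\}u_t=\{I-B(W'B)^{-1}W'\}e_t.$$
This covariance is bounded because $\|B\|\|W\|\lesssim1$. Hence $|w-w_0|_\Sigma\lesssim\|w-w_0\|+\|\Gamma'w\|$.

Finally, $\Gamma'w_0=0$ implies $A'w_0=0$ and $\|B'w_0\|\lesssim s^{-1/2}$. Thus
$$\Sigma w_0-\mu=BB'w_0+(\Sigma_e-S)w_0-\Gamma\beta.$$
Using $B'\Omega B\preceq I$, $\Gamma'\Omega\Gamma\preceq\Sigma_g^{-1}$ and $\|\beta\|\lesssim s^{-1/2}$, we obtain
$$|w_0-\Omega\mu|_\Sigma=\|\Omega^{1/2}(\Sigma w_0-\mu)\|\lesssim\lambda+s^{-1/2}.\qquad\square$$

Put $D=\hat\Gamma-\Gamma$, $V=MD$ and $\Xi=(\mu_0,\Gamma\Lambda^{-1})$, and define
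$$\varepsilon=\|P\Xi\|+\|V'\Xi\|+\|V\Lambda^{-1}\|+\|D'MD\Lambda^{-1}\|.$$

**Lemma A.5** *For unit $\mu\in\mathcal M(\Sigma)$, the estimator (3.2) satisfies $\ell(\hat\Sigma^{-1}\mu;\mu)\lesssim\varepsilon^2+\lambda^2+1/s$.*

*Proof.* Since $\ell\le1$, we may assume that $\varepsilon$ is below a small constant. Let
$$w_1=M(\mu_0-D\beta)=w_0+P\mu_0-V\beta,$$
and let $\chi$ solve $(I+\hat\Gamma'M\hat\Gamma)\chi=\beta-\hat\Gamma'w_1$. Multiplication by $\hat\Sigma$ verifies that
$$w:=\hat\Sigma^{-1}\mu=w_1+M\hat\Gamma\chi,\qquad\hat\Gamma'w=\beta-\chi.$$

The definition of $\varepsilon$ and the bound $\|\Lambda\beta\|\lesssim1$ give, in spectral norm,
$$w_1-w_0=O(\varepsilon),\qquad D'w_1=V'\mu_0-D'MD\beta=O(\varepsilon),$$
$$M\hat\Gamma\Lambda^{-1}=S^{-1}\Gamma\Lambda^{-1}+O(\varepsilon),\qquad D'M\hat\Gamma\Lambda^{-1}=O(\varepsilon).$$

The first line implies $\Lambda^{-1}\hat\Gamma'w_1=O(\varepsilon)$. The second implies that $\Lambda^{-1}\hat\Gamma'M\hat\Gamma\Lambda^{-1}$ has eigenvalues $\asymp1$. Therefore $\|\Lambda\chi\|\lesssim\varepsilon+1/s$, and so $\|w-w_0\|\lesssim\varepsilon+1/s$. Also,
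$$\Gamma'w=\beta-\chi-D'w_1-D'M\hat\Gamma\chi=O(\varepsilon+s^{-1/2}).$$
Now apply (A.10) and (A.1). □

**Lemma A.6** *For $\eta^2\le T$, define*
$$\Delta^2=\frac{\log N+s\eta^2}{T}+\frac1s+\frac{h^2s}{n_\eta}+\frac{n_\eta}{Ts}+\frac{n_\eta^2}{(1+h)^2T^2s}+\frac{s\log^2(eN/s)}{T^2}+1\{r\ge1\}\frac N{T^2}.$$
*If $\Delta\le1$, the maximal regret of (3.2) is $O(\Delta^2)$. Moreover, (2.1) holds with $\kappa=C(1+h)$ outside an event of probability $O(\Delta^2)$.*

*Proof.* Condition also on the regressors $g_t$ in parts 1–3. The errors $Z^{(k)}=\tilde\Gamma^{(k)}-\Gamma$ are then independent centered Gaussian matrices. Their vectorized covariances are $(\sum_tg_tg_t')^{-1}\otimes\Psi$, with the sum over part $k$. These are bounded by $\sigma^2I$ outside an event of probability $O(e^{-cT})$, which we discard.

Write $[Y]_p=(E\|Y\|_{\rm F}^p)^{1/p}$ for conditional moments, with $p=2,4$. We use two Gaussian facts. First, $[LZ^{(k)}]_p\lesssim\sigma[L]_p$ when $L$ is independent of $Z^{(k)}$. Second, a $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z$ with probability at most $2e^{-z^2/2}$ (Boucheron et al., 2013, Theorem 5.6).

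*Thresholding errors.* Let $Y_j=\Phi_j-\Gamma_B$. As functions of the underlying standard Gaussian vector, $R_j$ is $1$-Lipschitz and $Y_j$ is $\sigma$-Lipschitz in Frobenius norm.

On zero rows of $\Gamma_B$, their entries have mean zero by symmetry. The second moments there are at most $2e^{-j^2/2}$ and $4\sigma^2e^{-j^2/2}$, respectively. On the remaining rows, of which there are at most $ms$, the entries of $R_j$ are bounded by one and those of $Y_j-Z_B^{(1)}$ by $j\sigma$.

Concentration therefore gives, for fixed $\nu$ with $\|\nu\|\lesssim1$,
$$[R_j]_4^2\lesssim n_j+s,\qquad[R_j'\nu]_4^2\lesssim s,$$
$$[Y_j]_4^2\lesssim\sigma^2\{n_j+s(1+j^2)\},\qquad[Y_j'\nu]_2^2\lesssim\sigma^2(1+sj^2).\tag{A.11}$$
For $\eta\le j<J$, we have $s<n_j\le n_\eta e^{-(j-\eta)^2/2}$. The triangle and Hölder inequalities yield
$$[P\nu]_2\lesssim\sum_j\varpi_j\sqrt{n_js}\lesssim h\sqrt{s/n_\eta}\le\Delta,\qquad[\operatorname{tr}P]_2\lesssim\sum_j\varpi_jn_j\lesssim h.\tag{A.12}$$

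*The first three terms of $\varepsilon$.* The first is controlled by (A.12). By (3.2),
$$V_A=MZ_A^{(3)},\qquad V_B=S^{-1}Y_\eta+PZ_B^{(2)}.$$
The condition $\Delta\le1$ implies $h^2\le n_\eta\le N$. Hence
$$[V'\nu]_2^2\lesssim\sigma^2(1+s\eta^2+[P\nu]_2^2),\qquad [V_A]_2^2/N\lesssim\sigma^2,$$
$$[V_B]_2^2/s\lesssim\sigma^2(n_\eta/s+1+\eta^2).$$
Each of these is $O(\Delta^2)$.

*The fourth term.* For the blocks of $D'MD$ involving $A$, independence gives
$$[D_A'MD_A]_2^2/N\lesssim\sigma^4[\operatorname{tr}M]_2^2/N\lesssim N/T^2,\qquad[D_A'MD_B]_2^2/s\lesssim\sigma^2[V_B]_2^2/s\lesssim\Delta^2.$$

For the remaining block, use $Y_\eta=Y_J+\sigma\sum_{j=\eta}^{J-1}R_j$. Since $M\succeq S^{-1}$ and $M\succeq\varpi_jS^{-1}R_jR_j'S^{-1}$,
$$[M^{-1/2}S^{-1}R_j]_4\lesssim\sqrt{n_j}\wedge\varpi_j^{-1/2}.$$
The sum of these bounds is $O(\sqrt{n_\eta/(1+h)})$. Also $PM^{-1}P\preceq P$, so $[M^{-1/2}PZ_B^{(2)}]_4^2\lesssim\sigma^2h$. Together with (A.11) and $n_J\le s$, this gives
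$$[D_B'MD_B]_2\le[M^{-1/2}V_B]_4^2\lesssim\sigma^2\Big\{s(1+J^2)+\frac{n_\eta}{1+h}+h\Big\}.$$
Because $1+J^2\lesssim\eta^2+\log(eN/s)$, $\eta^2\le T$ and $h^2\le n_\eta$, the square of this bound divided by $s$ is $O(\Delta^2)$.

Thus $E\varepsilon^2\lesssim\Delta^2$. Lemma A.5 proves the regret bound, since the discarded events have probability $O(1/N)$.

*Conditioning.* By concentration, $\|R_j\|_{\rm F}^2\lesssim n_j$ for all $\eta\le j<J$, except with probability $\sum_j2e^{-n_j}\lesssim1/s$. In that case $\lambda_{\min}(\hat\Sigma)\ge\|M\|^{-1}\gtrsim(1+h)^{-1}$. Further,
$$\hat\Gamma_B=\tilde\Gamma_B^{(2)}+M^{-1}S^{-1}(\Phi_\eta-\tilde\Gamma_B^{(2)}),\qquad M^{-1}\preceq S.$$
Hence $\operatorname{tr}\hat\Sigma\lesssim N+\sum_k\|Z^{(k)}\|_{\rm F}^2$. By Markov's inequality, this is $O(N)$ with probability $1-O(1/T)$. □

*Proof.* [Upper bounds in Theorems 4.1 and 4.2] Use (3.3), and put $q=n_\eta/N$. Then
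$$\eta^2\lesssim\log(1+v),\qquad\sqrt q\,v\le1\wedge v,\qquad h\le\kappa.$$
After division by $s/T$, the three terms of $\Delta^2$ involving $n_\eta$ are
$$\frac{h^2T}{qN},\qquad qv_2^2,\qquad\frac{q^2v_1}{(1+h)^2}.$$
Note that $v_2^2=v_1T/N\le v_1$. There are two cases.

- If $v_1\le v_2$, then $h=0$ and $v=v_1$. All three terms are at most $qv$.
- If $v_1>v_2$, then $v\ge v_2$ and $h^2=q^{3/2}v_1/v$. The terms are at most $\sqrt q\,v$, $qv^2$ and $\sqrt q\,v$, respectively.

In both cases they are at most $1\wedge v\lesssim\log(1+v)$.

For the other terms, observe that
$$\frac sT\log(1+v)\gtrsim\min\Big\{\frac sT,\ \frac{N^2}{T^2s},\ \frac{\sqrt N}{T}\Big\}.\tag{A.13}$$
If $s\ge\sqrt T$, the right side dominates both $1/s$ and $(\log N)/T$. If $s<\sqrt T$, then $v\ge\sqrt{N/T}$, so the left side still dominates $(\log N)/T$. Finally, $s\log^2(eN/s)/T^2\lesssim(s/T)\wedge(N/T^2)$. After capping at one, this is bounded by a constant times the right side of (A.13).

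We have shown that
$$1\wedge\Delta^2\lesssim\psi_\kappa(s)+1\{r\ge1\}(1\wedge N/T^2)+1\{s<\sqrt T\}/s.$$
Replacing $\kappa$ by $\kappa/\kappa_0$ changes this bound only by a constant factor. For large $\kappa_0$, it also ensures $C(1+h)\le\kappa$. Lemma A.6 now proves the result when $\Delta\le1$, including the cost of reporting $I_N$ when (2.1) fails. When $\Delta>1$, the result follows from $\ell\le1$. □

*Proof.* [Theorem 4.4] Take $\|\mu\|=1$ and condition as in Lemma A.6. Define
$$\varepsilon_*=\|(\bar\Gamma-\Gamma)\Lambda^{-1}\|+\|Z^{(2)\prime}S^{-1}(\mu,\bar\Gamma\Lambda^{-1})\|.$$
Here $n_\eta\le1$, so (A.11) and independence give $E\varepsilon_*^2\lesssim(\log N)/T$. Since $\ell\le1$, it suffices to treat the case in which $\varepsilon_*$ is below a small constant.

Write $w=\hat Q\mu=S^{-1}(\mu-\bar\Gamma\bar\beta)$, where
$$\big(\Lambda^{-1}\tilde\Gamma^{(2)\prime}S^{-1}\bar\Gamma\Lambda^{-1}\big)\Lambda\bar\beta=\Lambda^{-1}\tilde\Gamma^{(2)\prime}S^{-1}\mu.$$
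The coefficient matrix and the right side are within $O(\varepsilon_*)$ of those in the well-conditioned system defining $\Lambda\beta$. Hence $\|\Lambda(\bar\beta-\beta)\|+\|w-w_0\|\lesssim\varepsilon_*$.

Since $\tilde\Gamma^{(2)\prime}w=0$, we also have $\|\Gamma'w\|=\|Z^{(2)\prime}w\|\lesssim\varepsilon_*$. The result follows from (A.10) and (A.1). □
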